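\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\G}{\mathcal G}
\newcommand{\Lie}{\mathfrak L}
\newcommand{\Hd}{\mathcal H^d}
\newcommand{\Xr}{\tilde X}
\newcommand{\Wr}{\tilde W}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\trace}{\mathrm{Tr}}

\title{\LARGE\bf Time Reversal of Degenerate Diffusion Models:\\
A Quasianalytic Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time reversal of diffusions underlies score-based generative models and a recent family of solvers for the backward stochastic differential equations (BSDEs) of optimal control. The classical reversal theorems require the state to have a density, which may fail when the noise is degenerate and the initial state is deterministic.
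This paper determines when that requirement can be removed. In a Denjoy--Carleman class of coefficients, the time-reversal formula holds for every system if and only if the class is quasianalytic. In particular, it holds for every non-explosive real-analytic system, with noise of any rank, any initial distribution, any bounded measurable feedback, and no bracket condition. Every other class, and hence $C^\infty$, contains a planar system with additive noise whose current state determines its entire past, with probability as close to one as desired. Its reversal is not a semimartingale on any interval, and its score matching objective is unbounded below. For neural network coefficients with tanh, sigmoid or sine activations, we also prove a mean-square bound on the score that is uniform over initial distributions.
\end{abstract}

\section{Introduction}
A diffusion run backward in time is expected to be another diffusion, with a drift corrected by the score function~\cite{anderson}. This principle is the basis of score-based generative modeling~\cite{song}. It has also become a computational tool in stochastic optimal control, where reversing time turns the adjoint BSDE into an initial value problem~\cite{taghvaei,meiLQ}. Mei and Taghvaei~\cite{mei} extend this approach to nonlinear systems. They use it to fine-tune diffusion models, as an alternative to adjoint matching~\cite{am}.

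In~\cite{mei}, as elsewhere, the score is defined through the density of the state. In generative modeling the noise has full rank, and this density exists. Control problems are different. The noise often acts on a few coordinates, the initial distribution may be a point mass or an empirical measure, and a learned drift comes with no bracket condition. This raises a basic question about the scope of the method: does the reversed equation exist whenever the coefficients are regular enough?

The existing theory does not answer it. Haussmann and Pardoux~\cite{hp} assume a density with Sobolev regularity along the noise. They verify this for regular initial densities and for hypoelliptic systems. Millet, Nualart and Sanz~\cite{mns} assume a density and give a necessary and sufficient integrability condition on it. Jacod and Protter~\cite{jp} obtain the semimartingale property from a density, by enlargement of filtrations~\cite{jacod}. The entropy approach~\cite{follmer,ccgl} needs a reference process whose reversal is known. See~\cite{survey} for a recent survey. Without a density, the closest result known to us is the Kusuoka--Stroock integration by parts formula~\cite{ks,kusuoka}, which requires the brackets to be uniformly finitely generated. On the negative side, Walsh~\cite{walsh} found a semimartingale whose reversal is not one, and Gaussian enlargements can destroy the semimartingale property at a single instant~\cite{cmj}. Neither gives a smooth stochastic differential equation (SDE) whose reversal fails on every interval.

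The paper makes three contributions: (i) we prove the time-reversal formula for all quasianalytic coefficients, with no density, rank or growth assumption beyond non-explosion; (ii) we show that it fails completely in every non-quasianalytic class, by constructing a diffusion that remembers its past; (iii) we deduce that score matching is well posed for bounded neural network coefficients, and we give the consequences for the time-reversed BSDE.

Sec.~\ref{sec:prob} formulates the problem and states the main theorem. Sec.~\ref{sec:score} reduces time reversal to a statement about dimension. The two halves of the theorem are proved in Sec.~\ref{sec:qa} and Sec.~\ref{sec:memory}, and Sec.~\ref{sec:app} contains the applications.

\section{Problem Formulation}\label{sec:prob}
We study the controlled diffusion
\begin{equation}\label{eq:sde}
\ud X_t=f(t,X_t)\ud t+g(t,X_t)\big(k(t,X_t)\ud t+\ud W_t\big)
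\end{equation}
on $[0,T]$. Here $W$ is an $m$-dimensional Wiener process, and $X_0$ has an arbitrary distribution $q_0$ on $\R^n$. The functions $f:\R\times\R^n\to\R^n$ and $g:\R\times\R^n\to\R^{n\times m}$ are $C^\infty$, and the feedback $k$ is Borel. We write $g_1,\dots,g_m$ for the columns of $g$, and $G:=gg^\top$.

The solution is defined by Girsanov's theorem. Under a probability $\QQ$, let $V$ be a Wiener process independent of $X_0$, and let
\begin{equation}\label{eq:free}
\ud X_t=f(t,X_t)\ud t+g(t,X_t)\ud V_t .
\end{equation}
We assume throughout that $X$ does not explode on $[0,T]$, that $\int_0^T|k(t,X_t)|^2\ud t<\infty$ a.s., and that
\[
D:=\exp\Big(\int_0^Tk^\top\ud V_t-\frac12\int_0^T|k|^2\ud t\Big)
\]
has mean one. The last two conditions hold for bounded $k$. Then~\eqref{eq:sde} holds under the equivalent probability $\PP:=D\,\QQ$, with $W_t=V_t-\int_0^tk\ud r$. Expectations are under $\PP$ unless indicated.

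For $0\le u\le T$, define
\[
\Xr_u:=X_{T-u},\qquad B_u:=W_{T-u}-W_T,
\]
and let $\G_u$ be the completed filtration generated by $(\Xr,B)$.

\begin{definition}\label{def:score}
The diffusion \emph{has a score} if there is a Borel function $\beta:(0,T]\times\R^n\to\R^m$ such that $\int_t^T|\beta(r,X_r)|^2\ud r<\infty$ a.s.\ for every $t>0$, and
\[
\Wr_u:=B_u-\int_0^u\beta(T-r,\Xr_r)\ud r,\qquad 0\le u<T,
\]
is a $\G_u$-Wiener process.
\end{definition}

In this case the usual reversed SDE holds on $[0,T)$:
\begin{align}
\ud\Xr_u&=(-f-gk+s)\ud u+g\ud\Wr_u,\label{eq:rev}\\
s&:=g\beta+\sum_{i=1}^m\frac{\partial g_i}{\partial x}\,g_i,\label{eq:s}
\end{align}
with coefficients evaluated at $(T-u,\Xr_u)$. Indeed, moving the evaluation point in the Riemann sums from the left to the right endpoint gives
\[
\int_{T-u}^Tg\ud W=-\int_0^ug\ud B-\int_{T-u}^T\sum_i\frac{\partial g_i}{\partial x}g_i\ud t,
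\]
and we substitute this in~\eqref{eq:sde}. If $X_t$ has a smooth positive density $p$, then $\beta_i=p^{-1}\mathrm{div}(pg_i)$, and $s=p^{-1}\mathrm{div}(Gp)$ is the classical score. In~\cite{mei}, $s$ is learned by minimizing the implicit score matching objective~\cite{hyvarinen}
\begin{equation}\label{eq:ism}
\mathcal J(\psi):=\int_0^T\E\Big[\Big(\frac12|\psi|^2+\trace\big(G\frac{\partial\psi}{\partial x}\big)\Big)(t,X_t)\Big]\ud t .
\end{equation}

We measure regularity on the Denjoy--Carleman scale. Let $(M_j)_{j\ge0}$ be nondecreasing and log-convex, with $M_0=1$ and $\sup_{j\ge1}(M_{j+1}/M_j)^{1/j}<\infty$. The class $C^M$ consists of the smooth functions $h$ that satisfy, on each compact set,
\[
|\partial^\gamma h|\le C^{|\gamma|+1}|\gamma|!\,M_{|\gamma|}
\]
for some $C$ and all multi-indices $\gamma$. For coefficients, the derivatives are taken in $(t,x)$ jointly. We also use the global norm
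\[
\|h\|_M:=\sup_\gamma\frac{\|\partial^\gamma h\|_\infty}{|\gamma|!\,M_{|\gamma|}}.
\]
The class is closed under products, derivatives and composition, and an ordinary differential equation with a $C^M$ right-hand side has $C^M$ solutions~\cite{komatsu,rs}. It is \emph{quasianalytic} if a $C^M$ function on an interval vanishes whenever its Taylor series at one point does. By the Denjoy--Carleman theorem~\cite[Sec.~1.3]{hormanderbook}, this is equivalent to
\begin{equation}\label{eq:dc}
\sum_{j\ge1}\frac{M_{j-1}}{jM_j}=\infty .
\end{equation}
The choice $M_j=1$ gives the real-analytic functions. The Gevrey classes, $M_j=(j!)^a$ with $a>0$, are not quasianalytic.

\begin{theorem}\label{thm:main}
(a) If $C^M$ is quasianalytic and $f,g\in C^M$, then the diffusion has a score, for every $q_0$ and $k$ as above.

(b) Suppose $C^M$ is not quasianalytic. Let $1\le m<n$, and write $X=(X^1,X^2)\in\R^m\times\R^{n-m}$. Suppose the law of $X_0^2$ has a singular part of mass $\alpha>0$, and let $0<\epsilon<\alpha$. Then there is a function $h$ with $\|h\|_M\le\epsilon$ such that the system
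\begin{equation}\label{eq:counter}
\ud X^1_t=\ud W_t,\qquad \ud X^2_t=h(t,X^1_t)\ud t
\end{equation}
has the following properties.
\begin{enumerate}
\item[(i)] On one event of probability at least $\alpha-\epsilon$, for every $t\in(0,T]$, the path $(X_r)_{0\le r\le t}$ is a Borel function of $X_t$.
\item[(ii)] On no interval of positive length is $\Xr$ a semimartingale, in any filtration to which it is adapted.
\item[(iii)] The infimum of $\mathcal J$ over smooth compactly supported functions is $-\infty$.
\end{enumerate}
\end{theorem}

Thus~\eqref{eq:dc} is necessary and sufficient for~\eqref{eq:rev} to hold throughout $C^M$. A deterministic or empirical initial distribution has $\alpha=1$. The smallest example in (b) is planar, and adding a clock makes it an autonomous system in $\R^3$.

\section{Existence of the score}\label{sec:score}
\subsection{Notations}
Let $\mu_t$ be the $\QQ$-law of $X_t$. Let $V^t:=(V_r-V_T)_{t\le r\le T}$ be the noise after time $t$, and let $\mathcal W^t$ be its $\QQ$-law. We write $\Hd$ for the $d$-dimensional Hausdorff measure. Two facts will be used repeatedly.

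First, multiply $f$ and $g$ by a smooth compactly supported function of $x$ that equals one for $|x|\le R$. Let $\Phi^R$ be the flow of the truncated version of~\eqref{eq:free} from time $t$ to time $T$. It is a measurable function of $V^t$, and is a.s.\ a diffeomorphism of $\R^n$~\cite[Ch.~4]{kunita}. By non-explosion, a.s.,
\begin{equation}\label{eq:flow}
X_T=\Phi^R(X_t)\quad\text{for all large integers }R .
\end{equation}
Inverting these flows shows that $\G_{T-t}$ is generated by $(X_T,V^t)$, up to null sets.

Second, the past $\sigma(X_r,V_r:r\le t)$ and the future $\G_{T-t}$ are conditionally independent given $X_t$. Under $\QQ$ this is the Markov property. It persists under $\PP$, because $D$ is the product of a function of the past and a function of the future.

\subsection{An absolute continuity criterion}
The next result uses the arguments of Jacod~\cite{jacod} and F\"ollmer~\cite{follmer}. Since we assume no integrability, the drift is identified by a differentiation argument in the spirit of~\cite{af}.

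\begin{proposition}\label{prop:ac}
The diffusion has a score if and only if, for every $t\in(0,T)$,
\begin{equation}\label{eq:ac}
\mathrm{Law}_\QQ(X_T,V^t)\ll\mu_T\otimes\mathcal W^t .
\end{equation}
In that case, let $t_l=l\Delta$ with $\Delta=2^{-j}T$, and put
\[
\beta^j_t:=\frac1\Delta\E\big[W_{t_l}-W_{t_{l+1}}\,\big|\,X_{t_{l+1}}\big],\quad t\in[t_l,t_{l+1}).
\]
Then $\beta^j_t\to\beta(t,X_t)$ as $j\to\infty$, for $\PP\otimes\mathrm dt$-almost every $(\omega,t)$.
\end{proposition}

\begin{proof}
Suppose there is a score. Conditionally on $X_T$, the process $V_{T-u}-V_T$, $u\le T-t$, is a Wiener process plus the drift $\beta-k$, which is a.s.\ square integrable. Such a process has a law absolutely continuous with respect to Wiener measure~\cite[Ch.~7]{ls}. Since $\PP$ and $\QQ$ are equivalent, \eqref{eq:ac} follows.

Conversely, assume~\eqref{eq:ac}. It also holds for the $\PP$-law of $(X_T,V^t)$. As a function of $u=T-t$, the density is a martingale in a Brownian filtration with an independent initial $\sigma$-field. Apply martingale representation and Girsanov's theorem for absolutely continuous measures~\cite[Ch.~III]{js}, and add back $k$. This gives a $\G$-predictable process $b$ such that
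\[
e_u:=\int_0^u|b_r|^2\ud r<\infty\quad\text{a.s., for }u<T,
\]
and $B_u-\int_0^ub_r\ud r$ is a $\G_u$-Wiener process. It remains to show that $b$ is a function of time and state.

Let $\mathcal P_j$ be the $\sigma$-field generated by the sets $A\times(t_l,t_{l+1}]$ with $A\in\G_{t_l}$. These $\sigma$-fields increase and generate the predictable $\sigma$-field. Define
\[
b^j_u:=\Delta^{-1}\E[B_{t_{l+1}}-B_{t_l}\mid\G_{t_l}],\quad u\in(t_l,t_{l+1}].
\]
By conditional independence, $b^j_{T-t}=\beta^j_t$.

Fix $N>1/T$ and let $\tau:=\inf\{u:e_u\ge N\}\wedge(T-1/N)$. On $\{\tau>t_l\}$, the increment of $B$ over $(t_l,t_{l+1}]$ is the increment of $B_{\cdot\wedge\tau}$ plus a remainder bounded by
\[
2\sup_u|B_u|\;\mathbf 1\{t_l<\tau\le t_{l+1}\}.
\]
The stopped increment contributes to $b^j$ the conditional expectation of $b_u\mathbf 1\{u\le\tau\}$ given $\mathcal P_j$, under $\PP\otimes\mathrm du$. This converges a.e.\ to $b_u\mathbf 1\{u\le\tau\}$. The contribution of the remainder is bounded by the density on $\mathcal P_j$ of the finite measure
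\[
C\mapsto\E\big[2\sup_u|B_u|\,\mathbf 1_C(\omega,\tau)\big].
\]
This measure is carried by the graph of $\tau$, which is predictable because $e$ is continuous, and is $\PP\otimes\mathrm du$-null. Its densities therefore tend to zero a.e., by martingale convergence. Hence $b^j\to b$ a.e.\ on $\{u<\tau\}$. Letting $N\to\infty$ gives $b^j\to b$ a.e.

Thus, for a.e.\ $t$ and every $\delta>0$, the variable $b_{T-t}$ is measurable with respect to
\[
\sigma(X_t)\vee\sigma(V_r-V_t:t\le r\le t+\delta),
\]
up to null sets. These two $\sigma$-fields are independent under $\QQ$. By Blumenthal's zero-one law, $b_{T-t}$ is a.s.\ a function of $X_t$. To obtain a jointly Borel $\beta$, condition each component of $\arctan b_{T-t}$ on $(t,X_t)$ under $\PP\otimes\mathrm dt$.
\end{proof}

Condition~\eqref{eq:ac} does not involve $k$, so feedback can neither create nor destroy a score. The proposition also identifies $\beta$ as the limit of least-squares regressions of the noise on the next state.

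\subsection{A criterion in terms of dimension}
A density is not needed for~\eqref{eq:ac}. It is enough that the dimension of the law does not increase.

\begin{proposition}\label{prop:dim}
Let $t\in[0,T)$ and $d\ge0$. Suppose $\mu_t$ vanishes on $\Hd$-null sets, and $\mu_T$ is carried by a Borel set $S$ of $\sigma$-finite $\Hd$ measure. Then~\eqref{eq:ac} holds at $t$ and at all later times. Moreover, if~\eqref{eq:ac} holds for $q_0$-almost every deterministic initial state, then it holds for $q_0$.
\end{proposition}

\begin{proof}
Let $N$ be a Borel null set for $\Hd|_S\otimes\mathcal W^t$. For a.e.\ noise path $v$, the set $N_v:=\{x\in S:(x,v)\in N\}$ is $\Hd$-null. Diffeomorphisms preserve $\Hd$-null sets, so $\bigcup_R(\Phi^R)^{-1}(N_v)$ is $\mu_t$-null. Under $\QQ$, $X_t$ is independent of $V^t$. Hence~\eqref{eq:flow} gives $\QQ((X_T,V^t)\in N)=0$.

The joint law therefore has a density $\pi(x,v)$ with respect to $\Hd|_S\otimes\mathcal W^t$. Dividing by $\int\pi(x,v)\,\mathcal W^t(\mathrm dv)$ gives a density with respect to $\mu_T\otimes\mathcal W^t$. Later times follow because $V^{t'}$ is a function of $V^t$ when $t'>t$.

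Finally, let $\mu_T^x$ be the terminal law from the initial state $x$. A null set for $\mu_T\otimes\mathcal W^t$ is null for $\mu_T^x\otimes\mathcal W^t$, for $q_0$-a.e.\ $x$. Integrating over $x$ proves the last claim.
\end{proof}

\begin{remark}
Taking $d=n$ and $t=0$ shows that an initial density always suffices. This case is essentially the argument of~\cite{jp}. It does not conflict with the necessary condition in~\cite{mns}, since Definition~\ref{def:score} asks only for pathwise integrability. Together with Theorem~\ref{thm:main}(b), it gives a second sharp statement: the distribution $q_0=\mathcal N(0,I_m)\otimes\nu$ yields a score for every smooth system if and only if $\nu$ has a density.
\end{remark}

\section{Quasianalytic coefficients}\label{sec:qa}
This section proves Theorem~\ref{thm:main}(a). We show that the space-time process stays on one manifold, on which it is hypoelliptic. The use of integral manifolds for degenerate diffusions goes back to~\cite{ik}.

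By Propositions~\ref{prop:ac} and~\ref{prop:dim}, we may work under $\QQ$ with $X_0=x_0$ deterministic. Define vector fields on $\R^{1+n}$ by
\[
A_0:=\partial_t+\Big(f-\frac12\sum_i\frac{\partial g_i}{\partial x}g_i\Big)\cdot\partial_x,\qquad A_i:=g_i\cdot\partial_x .
\]
Then $\zeta_t:=(t,X_t)$ solves the Stratonovich equation
\[
\ud\zeta_t=A_0\ud t+\sum_{i=1}^mA_i\circ\mathrm dV^i_t .
\]
Let $\Lie$ be the Lie algebra generated by $A_0,\dots,A_m$. Put $\Lie(z):=\{A(z):A\in\Lie\}$ and $\kappa(z):=\dim\Lie(z)$. This dimension may vary with $z$.

\subsection{Invariant manifolds}
The first lemma is Nagano's argument~\cite{nagano}. It is the only place where quasianalyticity is used.

\begin{lemma}\label{lem:nagano}
For $A\in\Lie$, the differential of the local flow $e^{uA}$ maps $\Lie(z)$ onto $\Lie(e^{uA}z)$.
\end{lemma}

\begin{proof}
Let $z(u):=e^{uA}z$, and let $K(u)$ be the inverse of the differential. The pair solves $\dot z=A(z)$, $\dot K=-K\,\partial A(z)$, so it is $C^M$ in $u$. Take $A'\in\Lie$ and a vector $\xi$ orthogonal to $\Lie(z)$. The function $u\mapsto\xi^\top K(u)A'(z(u))$ is $C^M$. Its $j$-th derivative at zero is $\xi^\top(\mathrm{ad}_A^jA')(z)=0$, where $\mathrm{ad}_AA'=[A,A']$. It therefore vanishes identically, and $K(u)\Lie(z(u))\subset\Lie(z)$. Running the flow backward gives equality.
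\end{proof}

By Sussmann's theorem~\cite{sussmann}, this invariance implies that the orbits of $\Lie$ are connected immersed submanifolds with tangent spaces $\Lie(z)$. We call them \emph{leaves}.

We need charts adapted to the leaves. Given $z_0$ with $\kappa(z_0)=\kappa$, choose $A'_1,\dots,A'_\kappa\in\Lie$ that are independent at $z_0$. For $y$ in a complement of $\Lie(z_0)$, set
\[
\Psi(a,y):=e^{a_1A'_1}\circ\cdots\circ e^{a_\kappa A'_\kappa}(z_0+y).
\]
This is a diffeomorphism on a neighborhood of a product of small closed balls. We use the interior of this product as the chart. By Lemma~\ref{lem:nagano}, each $\partial\Psi/\partial a_l$ lies in $\Lie(\Psi(a,y))$, and $\kappa(\Psi(a,y))$ does not depend on $a$.

Let $F$ be the set of $y$ in the closed ball for which this dimension equals $\kappa$. It is closed, because the dimension is lower semicontinuous and at least $\kappa$. For $y\in F$, the slice $\Psi(\cdot,y)$ is an open subset of a leaf, and all fields of $\Lie$ are tangent to it.

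A leaf need not be closed, so we must rule out that the diffusion reaches its frontier.

\begin{lemma}\label{lem:leaf}
Almost surely, $\zeta$ stays on $[0,T]$ in the leaf $O$ through $(0,x_0)$, and is continuous in the manifold topology of $O$.
\end{lemma}

\begin{proof}
For each $\kappa$, cover $\{z:\kappa(z)=\kappa\}$ by countably many charts centered in this set. Fix one chart, and let $y_t$ be the $y$-coordinate of $\zeta_t$. The $y$-components of $A_0,\dots,A_m$ vanish for $y\in F$, and so do their derivatives in $a$. Hence the It\^o drift and diffusion coefficients of $y_t$ vanish for $y\in F$. They are smooth, so they are bounded by $C\,\mathrm{dist}(y,F)$.

Start at a rational time $t_0$ at which $\zeta$ is in the chart, and stop when it exits. If $y_{t_0}\in F$, Gronwall's inequality shows that $y_t$ is constant.

If $y_{t_0}\notin F$, use the regularized distance~\cite[Ch.~VI]{stein}. This is a smooth function $\rho$ on the complement of $F$, comparable to $\mathrm{dist}(\cdot,F)$, with $|\nabla\rho|\le C$ and $|\nabla^2\rho|\le C/\rho$. By It\^o's formula, $\log\rho(y_t)$ has bounded drift and diffusion coefficients. It cannot reach $-\infty$ in finite time, so $y_t$ stays outside $F$.

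Almost surely, this alternative holds for all the charts and all rational $t_0$. Now take any $t\in[0,T]$, and a chart containing $\zeta_t$ from the cover with $\kappa=\kappa(\zeta_t)$. Then $y_t\in F$. Apply the alternative from a rational time just before $t$, or from $0$ if $t=0$. It shows that $y$ is constant near $t$. Thus the path lies locally in a single slice with $y\in F$, which proves both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
Let $d+1$ be the dimension of $O$. The time coordinate is a submersion on $O$, since $A_0t=1$. So each nonempty slice $O_t:=\{x:(t,x)\in O\}$ is a countable union of embedded $d$-dimensional submanifolds of $\R^n$. In particular, $O_T$ has $\sigma$-finite $\Hd$ measure. It carries $\mu_T$ by Lemma~\ref{lem:leaf}.

Let $\psi$ be a smooth compactly supported function on the manifold $O\cap\{0<t<T\}$. Locally on $O$, it is the restriction of a smooth function on $\R^{1+n}$. Lemma~\ref{lem:leaf} therefore allows the use of It\^o's formula, which gives
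\[
\E_\QQ\int_0^T\Big(A_0+\frac12\sum_{i=1}^mA_i^2\Big)\psi(\zeta_t)\ud t=0 .
\]
Thus the measure $\mathrm dt\,\mu_t(\mathrm dx)$ is annihilated, as a distribution on $O\cap\{0<t<T\}$, by the adjoint operator
\[
\frac12\sum_iA_i^2-A_0+\sum_ic_iA_i+c_0,
\]
where $c_0,\dots,c_m$ are smooth. The fields $A_0,\dots,A_m$ and their brackets span every tangent space of $O$. By H\"ormander's theorem~\cite{hormander}, the operator is hypoelliptic, so the measure has a smooth density on this manifold.

Consequently, $\mu_t$ vanishes on $\Hd$-null sets for a.e.\ $t$, and in particular for arbitrarily small $t>0$. Proposition~\ref{prop:dim} gives~\eqref{eq:ac} for all $t>0$, first for $x_0$ and then for $q_0$. Proposition~\ref{prop:ac} completes the proof. \hfill$\blacksquare$

\section{A diffusion that remembers its past}\label{sec:memory}
This section proves Theorem~\ref{thm:main}(b). The drift $h$ tests, at a dense set of times, whether a coordinate of $X^1$ exceeds a given level. It stores each answer as one binary digit of $X^2$. A smooth test is ambiguous near its threshold, but we make the ambiguous regions so small that most paths miss all of them. The binary encoding recalls Kupka's counterexample to Sard's theorem in infinite dimensions~\cite{kupka}.

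\subsection{Smooth tests and binary storage}
The first lemma is the classical construction of cutoff functions~\cite[Sec.~1.3]{hormanderbook}.

\begin{lemma}\label{lem:bump}
If the series in~\eqref{eq:dc} converges, every interval of positive length supports a probability density $\chi$ with $\|\chi\|_M<\infty$.
\end{lemma}

\begin{proof}
Put $\lambda_l:=2M_{l-1}/(lM_l)$ for $l\ge l_0$. Take $l_0$ large and $\lambda_0,\dots,\lambda_{l_0-1}>0$ small, so that $\sum_l\lambda_l$ is less than the length of the interval. Let $\chi$ be a translate of the convolution of the uniform densities on $[0,\lambda_l]$, $l\ge0$. Differentiating the factors $1,\dots,j$ once each gives
\[
\|\chi^{(j)}\|_\infty\le\frac1{\lambda_0}\prod_{l=1}^j\frac2{\lambda_l}\le C\,j!\,M_j ,
\]
with $C$ independent of $j$.
\end{proof}

The second lemma shows that any singular distribution leaves room for infinitely many digits.

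\begin{lemma}\label{lem:code}
Let $\nu$ be a probability on $\R^{n-m}$ with singular part of mass $\alpha$. Let $0<\epsilon<\alpha$ and $\epsilon_1,\epsilon_2,\ldots>0$. There are a compact set $K$ with $\nu(K)\ge\alpha-\epsilon$, and summable vectors $v_j$ with $|v_j|\le\epsilon_j$, such that
\begin{equation}\label{eq:code}
(z,b)\mapsto z+\sum_{j\ge1}b_jv_j
\end{equation}
is injective on $K\times\{0,1\}^{\mathbb N}$.
\end{lemma}

\begin{proof}
Choose a compact Lebesgue-null set $K_0$ with $\nu(K_0)>\alpha-\epsilon$. We construct vectors $v_j$ and decreasing compact sets $K_j$ with $\nu(K_j)>\alpha-\epsilon$, such that the $2^j$ sets $K_j+\sum_{i\le j}b_iv_i$ are pairwise disjoint. Let $\delta_j>0$ be the least distance between two of them.

Suppose step $j-1$ is done, and put
\[
N:=K_{j-1}+\Big\{\sum_{i<j}\sigma_iv_i:\sigma_i\in\{-1,0,1\}\Big\}.
\]
This set is Lebesgue-null. By Fubini's theorem, $\nu(N+v)=0$ for Lebesgue-a.e.\ $v$. Choose such a vector $v_j$ with
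\[
|v_j|\le\epsilon_j,\qquad |v_j|\le4^{i-j}\delta_i\quad(1\le i<j).
\]
Then choose a compact $K_j\subset K_{j-1}\setminus(N+v_j)$ with $\nu(K_j)>\alpha-\epsilon$. Two translates with the same last digit are disjoint by induction. Two with different last digits are disjoint because $K_j$ misses $N+v_j$.

Let $K:=\bigcap_jK_j$. Suppose $z,z'\in K$ and $b_j\ne b'_j$. The sums~\eqref{eq:code} truncated at $j$ are at least $\delta_j$ apart, while their tails differ by at most $\delta_j/3$. So the value of~\eqref{eq:code} determines $b$, and then $z$.
\end{proof}

The map~\eqref{eq:code} is continuous on a compact set, so its inverse is continuous on its image.

\subsection{Construction of the drift}
Choose a dense sequence $(t_j,a_j,i_j)_{j\ge1}$ in $(0,T)\times\R\times\{1,\dots,m\}$. Write $\xi^j_t$ for coordinate $i_j$ of $X^1_t$. For $r_j>0$, define
\begin{align*}
I_j&:=[t_j,t_j+r_j],\\
E_j&:=\big\{|\xi^j_t-a_j|>r_j\text{ for all }t\in I_j\big\}.
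\end{align*}
Paths are continuous and $\xi^j_{t_j}\ne a_j$ a.s. We can therefore choose $r_j\le2^{-j}$ so that $I_j\subset(0,T)$ and $\PP(E_j^c)\le\epsilon2^{-j-1}$.

By Lemma~\ref{lem:bump}, choose a density $\chi_j$ supported in $I_j$. Let $\eta_j$ be the distribution function of such a density supported in $[a_j-r_j,a_j+r_j]$. Set
\[
w_j(t,x^1):=\chi_j(t)\,\eta_j(x^1_{i_j}).
\]
Log-convexity gives $M_iM_l\le M_{i+l}$, so $\|w_j\|_M<\infty$. Apply Lemma~\ref{lem:code} to the law of $X^2_0$, with $\epsilon/2$ in place of $\epsilon$ and $\epsilon_j:=\epsilon2^{-j}/\|w_j\|_M$. Define
\[
h:=\sum_jv_jw_j,\qquad E:=\{X_0^2\in K\}\cap\bigcap_jE_j .
\]
Then $\|h\|_M\le\epsilon$ and $\PP(E)\ge\alpha-\epsilon$.

On $E$, the value $\eta_j(\xi^j_t)$ is constant for $t\in I_j$, and equals $b_j:=\mathbf 1\{\xi^j_{t_j}>a_j\}$. Integrating~\eqref{eq:counter} gives, on $E$,
\begin{equation}\label{eq:digits}
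X^2_t=X^2_0+\sum_{j:\,I_j\subset[0,t)}b_jv_j+\sum_{j:\,t\in I_j}b_jv_j\int_0^t\chi_j .
\end{equation}
We call the digits in the first sum \emph{finished} at time $t$.

\subsection{Proof of Theorem~\ref{thm:main}(b)}
(i) Work on $E$. If $t\in I_j$, then $b_j=\mathbf 1\{\xi^j_t>a_j\}$. The last sum in~\eqref{eq:digits} is thus a Borel function of $X^1_t$. Subtract it from $X^2_t$ and invert~\eqref{eq:code}. This recovers every finished digit.

Since $r_j\to0$, the triples $(t_j,a_j,i_j)$ of the finished digits are dense in $(0,t)\times\R\times\{1,\dots,m\}$. By continuity, for $r\le t$, coordinate $i$ of $X^1_r$ equals
\begin{equation}\label{eq:decode}
\lim_{\delta\downarrow0}\ \sup\{a_j:\ i_j=i,\ b_j=1,\ |t_j-r|<\delta\},
\end{equation}
where $j$ ranges over the finished digits. This recovers $X^1$ on $[0,t]$. Integrating~\eqref{eq:counter} backward from $X^2_t$ recovers $X^2$.

(ii) Suppose $\Xr$ is a semimartingale on $[u_0,u_1]$, and let $S$ be its first scalar coordinate. By (i), there is a path $\hat S$, measurable with respect to $\Xr_{u_0}$, that equals $S$ on the event $E$. Given a partition of $[u_0,u_1]$, let $H$ equal, on each cell, the sign of the increment of $\hat S$ over that cell. Then $H$ is an elementary predictable process with $|H|\le1$.

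On $E$, the integral $\int H\ud S$ is the variation of a Brownian path along the partition. It tends to infinity along dyadic partitions. But for a semimartingale, the integrals of such processes $H$ are bounded in probability. This contradicts $\PP(E)>0$.

(iii) Let $\bar\mu:=\mathrm dt\,\mu_t(\mathrm dx)$, and let $\mathbf e$ be the first spatial unit vector. Since $\sum_jr_j<\infty$, almost every $t$ lies in finitely many $I_j$. Fix such a $t$ and a value of $X^2_t$. On $E$, the last sum in~\eqref{eq:digits} has finitely many possible values. Each determines $X^1_t$ through~\eqref{eq:code} and~\eqref{eq:decode}.

Consider the set of all points $(t,X_t)$ reached at such times by paths in $E$. It meets each line parallel to $\mathbf e$ in a finite set. It is a continuous image of a Borel set, hence $\bar\mu$-measurable, and its measure is at least $T\PP(E)$. Choose a compact subset $\Gamma$ with $\bar\mu(\Gamma)>0$. By Fubini's theorem,
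\begin{equation}\label{eq:shift}
\bar\mu(\Gamma+\delta\mathbf e)=0\quad\text{for a.e. }\delta\in\R .
\end{equation}

Suppose $\mathcal J\ge-C$. Take $\psi=\lambda\varphi\,\mathbf e$ with a scalar test function $\varphi$, and minimize over $\lambda\in\R$. This gives
\[
\Big|\int\partial_{\mathbf e}\varphi\ud\bar\mu\Big|^2\le2C\int\varphi^2\ud\bar\mu\le2CT\|\varphi\|_\infty^2 .
\]
Integrating this over translates of $\varphi$ shows that a shift by $\delta\mathbf e$ changes $\bar\mu$ by at most $\sqrt{2CT}\,|\delta|$ in total variation. Hence $\bar\mu(\Gamma+\delta\mathbf e)\to\bar\mu(\Gamma)>0$ as $\delta\to0$, which contradicts~\eqref{eq:shift}. \hfill$\blacksquare$

\section{Applications}\label{sec:app}
\subsection{Score matching for neural network coefficients}
Score matching needs a second moment, which Definition~\ref{def:score} does not provide. We now obtain one for a class of learned models. A \emph{bounded network} is an affine combination of the hidden units of a finite feed-forward network with input $(t,x)$ and with tanh, logistic sigmoid or sine activations. Constants are included.

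We use the following theorem of Kusuoka and Stroock~\cite{ks,kusuoka}. Write $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives. Let $A_0,\dots,A_m$ be $C_b^\infty$ vector fields. Consider the family consisting of $A_1,\dots,A_m$ and all iterated brackets of $A_0,\dots,A_m$ of length at least two. Suppose every member is a $C_b^\infty$-linear combination of a fixed finite subfamily. Then the associated diffusion $\zeta$ satisfies
\begin{equation}\label{eq:ks}
\E[(A_i\varphi)(\zeta_t)]=\E[\varphi(\zeta_t)\Theta^i_t],\qquad\E|\Theta^i_t|^2\le C/t,
\end{equation}
for $1\le i\le m$, $0<t\le1$ and $\varphi\in C_b^\infty$. The weights $\Theta^i_t$ do not depend on $\varphi$, and $C$ does not depend on the starting point.

\begin{proposition}\label{prop:nn}
Suppose the entries of $f$, $g$ and $k$ are bounded networks. There is a constant $C$ such that, for every $q_0$ and almost every $t\in(0,T]$,
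\[
\E|\beta(t,X_t)|^2\le C/t .
\]
Moreover, for smooth compactly supported $\psi$, the integrand of~\eqref{eq:ism} equals
\[
\tfrac12\E|(\psi-s)(t,X_t)|^2-\tfrac12\E|s(t,X_t)|^2 .
\]
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the real algebra generated by the constants, the hidden units, and a cosine companion for each sine unit. The derivative of each activation is a polynomial in the activation or its companion. By the chain rule, $\mathcal R$ is closed under partial derivatives. Its generators are bounded, so $\mathcal R\subset C_b^\infty$.

Form $A_0,\dots,A_m$ as in Sec.~\ref{sec:qa}, with $f+gk$ in place of $f$. These fields and all their brackets lie in $\mathcal R^{n+1}$. By Hilbert's basis theorem, $\mathcal R$ is Noetherian. The submodule generated by the family above is therefore generated by a finite subfamily, and~\eqref{eq:ks} applies.

Apply it from time $(t-1)\vee0$, and condition the weight on $X_t$. This gives a Borel function $\hat\beta$ such that, for a.e.\ $t$, we have $\E|\hat\beta(t,X_t)|^2\le C/t$ and
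\begin{equation}\label{eq:ibp}
\E[(g_i\cdot\nabla\varphi)(t,X_t)]=-\E[\varphi(X_t)\hat\beta_i(t,X_t)]
\end{equation}
for all $\varphi\in C_b^\infty$.

We identify $\hat\beta$ with $\beta$ as in~\cite{pardoux}. Fix $0<t<t'\le T$, and let $\varphi_r(x):=\E[\varphi(X_{t'})\mid X_r=x]$, which is in $C_b^\infty$. It\^o's isometry and~\eqref{eq:ibp} give
\begin{align*}
\E\big[\varphi(X_{t'})(W^i_t-W^i_{t'})\big]
&=-\int_t^{t'}\E[(g_i\cdot\nabla\varphi_r)(r,X_r)]\ud r\\
&=\E\Big[\varphi(X_{t'})\int_t^{t'}\hat\beta_i(r,X_r)\ud r\Big].
\end{align*}
By the conditional independence of past and future, $B_u-\int_0^u\hat\beta(T-r,\Xr_r)\ud r$ is a $\G_u$-martingale on $[0,T)$. Uniqueness of the semimartingale decomposition gives $\hat\beta=\beta$ almost everywhere along the process.

Finally,
\[
\trace\Big(G\frac{\partial\psi}{\partial x}\Big)=\sum_i\Big(g_i\cdot\nabla(g_i^\top\psi)-\psi^\top\frac{\partial g_i}{\partial x}g_i\Big).
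\]
By~\eqref{eq:ibp} and~\eqref{eq:s}, its expectation is $-\E[\psi^\top s]$. Completing the square proves the second claim.
\end{proof}

\subsection{Time-reversed BSDE}
Suppose, as in~\cite{mei}, that the adapted adjoint is $Y_t=\phi(t,X_t)$, where $\phi\in C^{1,2}$ solves
\[
\partial_t\phi+\mathcal L\phi+H_x=0,\qquad\phi(T,\cdot)=\nabla\ell_f .
\]
Here $\mathcal L$ is the generator of~\eqref{eq:sde}, $\ell_f$ is the terminal cost, and $H_x$ is the state derivative of the Hamiltonian evaluated along $\phi$. If the diffusion has a score, then It\^o's formula and~\eqref{eq:rev} show that $\tilde Y_u:=Y_{T-u}$ satisfies, on $[0,T)$,
\[
\ud\tilde Y_u=\Big(H_x+\frac{\partial\phi}{\partial x}s+\trace\big(G\frac{\partial^2\phi}{\partial x^2}\big)\Big)\ud u+\frac{\partial\phi}{\partial x}g\ud\Wr_u .
\]
Up to the sign of $\Wr$, this is the time-reversed BSDE of~\cite{mei}. By Theorem~\ref{thm:main}(a), it is valid for every quasianalytic system and every initial distribution.

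Smoothness of the coefficients and of $\phi$ is not enough. In~\eqref{eq:counter}, take $\ell_f(x)=\frac12|x^1|^2$. Then $\phi(t,x)=(x^1,0)$ is linear. The proof of Theorem~\ref{thm:main}(b)(ii) shows that $\tilde Y$ is not a $\G$-semimartingale on any interval, so no choice of $s$ makes the reversed equation hold. By Proposition~\ref{prop:dim}, adding arbitrarily small independent Gaussian noise to $X_0$ restores it.

\begin{remark}[Limitations]
Theorem~\ref{thm:main}(a) gives square integrability along almost every path. We prove a bound in expectation only for bounded networks, and no such bound can depend on derivative bounds alone. To see this, mollify $h$ in~\eqref{eq:counter} with a Gaussian kernel. The result is analytic and obeys the same derivative bounds. The mutual information between $X_T$ and $V^t$ is at most $\frac12\E\int_t^T|\beta|^2\ud r$~\cite{follmer}. It is lower semicontinuous under weak convergence, and it is infinite for~\eqref{eq:counter}, where~\eqref{eq:ac} fails. So this expectation diverges as the mollification is removed. Finally, nonsmooth activations such as ReLU are allowed in the feedback $k$, but not in $f$ or $g$. We do not know whether the reversal is always a semimartingale for Lipschitz, piecewise affine coefficients.
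\end{remark}

\end{document}
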